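# A Direct Translation of Probabilistic Grammars into Shift-Reduce Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Abney, McAllester and Pereira showed that the string distribution of every consistent probabilistic context-free grammar is generated by a shift-reduce probabilistic pushdown automaton. We give a short, self-contained proof that never eliminates empty or unit productions. Cutting a derivation tree at the lowest common ancestor of its first two leaves gives one identity, and the normalized coefficients of that identity are the transition probabilities of the automaton.

## 1 Introduction

A distribution over sentences can be specified from the top down, by a *probabilistic context-free grammar* (PCFG), or from left to right, by a *shift-reduce probabilistic pushdown automaton* (PPDA) in the style of Chelba and Jelinek (1998). The main theorem of Abney, McAllester and Pereira (1999), henceforth AMP, is that every consistent PCFG has a shift-reduce PPDA with the same distribution on strings. This paper gives a simpler proof of that theorem, for the same class of automata and with no added hypothesis.

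The difficulty can be seen in the following grammar:

$$S \xrightarrow{1/3} SS, \qquad S \xrightarrow{1/3} a, \qquad S \xrightarrow{1/3} \epsilon. \tag{1}$$

A derivation may descend arbitrarily far before it reaches its first word, and it may put arbitrarily much wordless structure between one word and the next. A shift-reduce automaton cannot imitate this step by step, because each of its moves either outputs a word or shortens the stack.

AMP remove these obstacles in turn. They binarize the grammar and eliminate empty and unit productions to reach Chomsky normal form. They apply a left-corner transformation, trim and renormalize the result, and eliminate empty productions a second time to reach Greibach normal form. Finally they restore the probability of the empty string and build the automaton.

Of their grammar transformations we keep only binarization. We consider the trees rooted in $X$ whose yield is a symbol $Y$ followed by a terminal string. If that string is nonempty, we cut the tree where the paths to its first two leaves separate. Lemma 1 shows that the three pieces are again trees of this kind. Empty productions, unit productions and left recursion stay inside the pieces and need no separate treatment. Lemma 2 divides the resulting equations by their total weights. Theorem 3 reads them as an automaton with one scheme of shift transitions and one scheme of reduce transitions.

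The underlying idea is the left-corner method of Rosenkrantz and Lewis (1970), and the closest earlier argument is the use AMP make of it. Other direct constructions of Greibach normal form assume that empty productions have been removed (Ehrenfeucht and Rozenberg, 1984), or begin from a normal form and treat unit productions in a separate pass (Blum and Koch, 1999). The weighted left-corner transformation of Opedal et al. (2023) also leaves the removal of empty productions to another step. Nederhof and Satta (2006) prove that any parsing strategy with the correct-prefix and strong predictiveness properties can be made probabilistic. Their automata may push or rewrite a symbol without consuming a word, so that theorem does not by itself give the shift-reduce form.

Our contribution is the observation that a single cut makes all the elimination passes unnecessary. We know of no earlier proof of the theorem that avoids them. The proof below relies on none of the results just cited.

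## 2 Weighted Grammars and Series

Let $\Sigma$ be a finite terminal alphabet. A *weighted context-free grammar* (WCFG) $G$ has a finite set $N$ of nonterminals, a start symbol $S \in N$, and finitely many productions $X \xrightarrow{u} \alpha$. Here $X \in N$, the weight $u$ is a nonnegative real, and $\alpha$ is a string over $V = N \cup \Sigma$. The grammar is a PCFG if the weights of the productions of each nonterminal sum to 1.

We allow trees with unexpanded nonterminals. A *tree rooted in* $X \in V$ is a finite object of one of two kinds:

- a *leaf* labeled $X$;
- a node labeled with a production $X \xrightarrow{u} Y_1 \cdots Y_k$, where $k \ge 0$, having $k$ subtrees rooted in $Y_1, \ldots, Y_k$.

A node labeled with an empty production has no children, but we do not count it as a leaf. The *yield* of a tree is the string of its leaf labels, from left to right. Its *weight* is the product of the weights of the productions at its nodes, so a single leaf has weight 1. We write $W(X \Rightarrow \alpha)$ for the total weight of the trees rooted in $X$ with yield $\alpha$.

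Trees with terminal yield are the usual parse trees. The *norm* of $G$ is $\|G\| = \sum_{y \in \Sigma^*} W(S \Rightarrow y)$, and a PCFG is *consistent* if its norm is 1. Whenever $0 < \|G\| < \infty$, the distribution defined by $G$ is

$$P_G(y) = W(S \Rightarrow y)\,/\,\|G\|.$$

A *series* is a function $f : \Sigma^* \to [0, \infty]$. We use the convention $0 \cdot \infty = 0$. Since all terms are nonnegative, sums may be rearranged freely. Series are added and scaled pointwise, and their product and norm are

$$(fg)(y) = \sum_{y = y_1 y_2} f(y_1)\, g(y_2), \qquad \|f\| = \sum_{y} f(y).$$

The product is associative and distributes over sums, and $\|fg\| = \|f\|\,\|g\|$. A terminal string stands for the series that is 1 on that string and 0 elsewhere, so $\epsilon$ is the unit of the product. A *distribution* is a series of norm 1.

## 3 Shift-Reduce Automata

We use AMP's definition, writing the stack and the state as a single string. A *shift-reduce PPDA* $M$ has a finite set of symbols, which serve both as states and as stack symbols. A *configuration* is a string $C = Q_0 \cdots Q_n$, in which $Q_0 \cdots Q_{n-1}$ is the stack, with its top on the right, and $Q_n$ is the state. There are finitely many transitions. Each rewrites the last two symbols of a configuration in one of two ways:

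$$
\begin{array}{ll}
Q'Q \xrightarrow{a,\,w} Q'Q\,Q'' & \text{(shift, with output } a \in \Sigma\text{)},\\[2pt]
Q'Q \xrightarrow{\epsilon,\,w} Q'' & \text{(reduce, with no output)}.
\end{array}
$$

For every pair $Q'Q$, the weights $w$ of its transitions are nonnegative and sum to 1. The machine starts in a designated configuration with $n = 1$. It halts when the stack is empty, that is, when $n = 0$.

The probability of a sequence of transitions is the product of their weights. Let $P_C(y)$ be the total probability of the sequences that lead from $C$ to a halting configuration and output $y$. Then $P_M$ is defined as $P_C$ for the initial configuration $C$. Grouping sequences by their first transition gives

$$P_C = \epsilon \quad \text{if } n = 0, \qquad\qquad P_C = \sum_{C \xrightarrow{x,\,w} C'} w\; x\, P_{C'} \quad \text{if } n \ge 1. \tag{2}$$

No other family of series satisfies (2). Indeed, for $n \ge 1$ the equation expresses $P_C(y)$ through values at which $2|y| + n$ is smaller by one: a shift removes a letter from $y$ and raises $n$ by one, while a reduce lowers $n$ by one. All the values are therefore determined by induction on $2|y| + n$.

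## 4 Cutting a Tree

Call a WCFG *binary* if every right-hand side has length at most two. Empty and unit productions are allowed. For $X, Y \in V$, define the series $X/Y$ by

$$(X/Y)(y) = W(X \Rightarrow Yy), \qquad y \in \Sigma^*.$$

**Lemma 1** *In a binary WCFG, for all $X, Y \in V$,*

$$X/Y \;=\; W(X \Rightarrow Y)\,\epsilon \;+\; \sum_{U \xrightarrow{u} AB}\ \sum_{a \in \Sigma} u\, W(A \Rightarrow Y)\;\, a\,(B/a)\,(X/U),$$

*where the first sum ranges over the productions with two symbols on the right.*

**Proof:** The two sides agree at $\epsilon$ by definition. At a nonempty string $ay$, the claim is that

$$W(X \Rightarrow Yay) \;=\; \sum_{U \xrightarrow{u} AB}\ \sum_{y = y_1 y_2} u\; W(A \Rightarrow Y)\; W(B \Rightarrow a y_1)\; W(X \Rightarrow U y_2).$$

Let $d$ be a tree rooted in $X$ with yield $Yay$, and let $\xi$ be the lowest common ancestor of its first two leaves. These leaves lie in different subtrees of $\xi$, so $\xi$ is labeled with a production $U \xrightarrow{u} AB$. The left subtree $d_A$ contains the first leaf but not the second, so its yield is exactly $Y$. The right subtree $d_B$ has yield $a y_1$ for some factorization $y = y_1 y_2$. Replacing the whole subtree at $\xi$ by a leaf $U$ gives a tree $d_X$, rooted in $X$, with yield $U y_2$. The weight of $d$ is $u$ times the product of the weights of $d_A$, $d_B$ and $d_X$.

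Conversely, take a production $U \xrightarrow{u} AB$ and any three trees with these roots and yields. Replace the first leaf of $d_X$ by a node labeled with the production, having subtrees $d_A$ and $d_B$. The resulting tree has yield $Y a y_1 y_2$, and the new node is the lowest common ancestor of its first two leaves. The two operations are mutually inverse, and summing weights proves the claim. ∎

For a grammar in Chomsky normal form, this identity is essentially the left-corner grammar in AMP's proof of their theorem 6. In general, the factor $W(A \Rightarrow Y)$ sums over all the wordless structure between the first leaf and the cut. Letting the left-corner relation pass over empty constituents is familiar from parsing (Nederhof, 1993; Stolcke, 1995).

## 5 Renormalization

Call a finite set $F$ of series *closed* if every $f \in F$ satisfies an equation

$$f \;=\; f(\epsilon)\,\epsilon \;+\; \sum_{a \in \Sigma}\ \sum_{g, h \in F} c_f(a, g, h)\;\, a\,g\,h \tag{3}$$

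with coefficients in $[0, \infty]$. After like terms are collected, lemma 1 says that the series $X/Y$ of a binary WCFG form a closed set. Some of them may have zero or infinite norm, and we can simply discard those. For $0 < \|f\| < \infty$, write $\hat f = f/\|f\|$.

**Lemma 2** *If $F$ is closed, then so is $\hat F = \{\hat f : f \in F,\ 0 < \|f\| < \infty\}$.*

**Proof:** Let $f \in F$ with $0 < \|f\| < \infty$. The term of (3) indexed by $a, g, h$ has norm $c_f(a,g,h)\,\|g\|\,\|h\|$. If this is zero, the term is the zero series and we drop it. Otherwise the product is positive and at most $\|f\|$, so each of its three factors is positive and finite. In particular $\hat g, \hat h \in \hat F$. Dividing (3) by $\|f\|$ and summing over the remaining terms gives

$$\hat f \;=\; \hat f(\epsilon)\,\epsilon \;+\; \sum \frac{c_f(a,g,h)\,\|g\|\,\|h\|}{\|f\|}\;\, a\,\hat g\,\hat h .$$

Collecting like terms puts this in the form (3). ∎

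The rescaling is the standard one for weighted grammars (AMP, lemma 5; Chi, 1999).

## 6 The Main Theorem

We prove the theorem for every WCFG of finite positive norm, since the argument uses nothing more.

**Theorem 3** *Let $G$ be a consistent PCFG, or more generally a WCFG with $0 < \|G\| < \infty$. Then some shift-reduce PPDA $M$ satisfies $P_M(y) = P_G(y)$ for every $y \in \Sigma^*$.*

**Proof:** First make $G$ binary. As long as there is a production $X \xrightarrow{u} Y\beta$ with $Y \in V$ and $|\beta| \ge 2$, replace it by $X \xrightarrow{u} YA$ and $A \xrightarrow{1} \beta$, where $A$ is fresh. Each replacement gives a bijection of parse trees rooted in $S$ that preserves weights and yields.

Next add fresh nonterminals $S_0$ and $\#$, with the single production $S_0 \xrightarrow{1} \#\,S$. Since $\#$ has no productions, $(S_0/\#)(y) = W(S \Rightarrow y)$ for every $y \in \Sigma^*$. Thus $S_0/\#$ has norm $\|G\|$, and its normalization is $P_G$. By lemmas 1 and 2, $P_G$ belongs to a closed set $F$ of distributions.

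Fix one equation (3) for each $f \in F$. All members of $F$ have norm 1, so taking norms gives

$$f(\epsilon) + \sum_{a,g,h} c_f(a,g,h) = 1. \tag{4}$$

The symbols of $M$ are the pairs $[f, r]$ with $f, r \in F$. Informally, $f$ is to be generated now, and $r$ is to be generated after the reduce that completes $f$. For all $f, r, f', r', g, h \in F$ and $a \in \Sigma$, the transitions are

$$
\begin{array}{lcl}
[f',r']\,[f,r] & \xrightarrow{\;a,\ c_f(a,g,h)\;} & [f',r']\,[f,r]\,[g,h], \\[4pt]
[f',r']\,[f,r] & \xrightarrow{\;\epsilon,\ f(\epsilon)\;} & [r,r'].
\end{array}
$$

By (4), $M$ is a shift-reduce PPDA. Its initial configuration is $[P_G, P_G]\,[P_G, P_G]$.

For a configuration $C = [f_0, r_0] \cdots [f_n, r_n]$, define a series $D_C$ as follows. If $n = 0$, let $D_C = \epsilon$. If $n \ge 1$, let

$$D_C = f_n R, \qquad \text{where } R = r_n r_{n-1} \cdots r_2,$$

with the empty product $R = \epsilon$ when $n = 1$.

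Suppose $n \ge 1$. A shift that appends $[g,h]$ leads to a configuration $C'$ with $D_{C'} = g\,h\,R$. The reduce replaces the last two symbols by $[r_n, r_{n-1}]$ and leads to a configuration $C'$ with $D_{C'} = R$. (This series is $\epsilon$ for $n = 1$, it is $r_2$ for $n = 2$, and it is $r_n r_{n-1} \cdots r_2$ for larger $n$.) Multiplying equation (3) for $f_n$ on the right by $R$ therefore gives

$$D_C \;=\; f_n(\epsilon)\,R + \sum_{a,g,h} c_{f_n}(a,g,h)\;\, a\,g\,h\,R \;=\; \sum_{C \xrightarrow{x,\,w} C'} w\; x\, D_{C'} .$$

So the series $D_C$ satisfy (2), and hence $P_C = D_C$ for every $C$. At the initial configuration this says that $P_M = P_G$. ∎

The machine decides at each shift which symbol will result from the matching reduce. This is the idea behind the strong predictiveness property of Nederhof and Satta (2006).

As an illustration, consider grammar (1), which is consistent. Let $e = W(S \Rightarrow \epsilon)$ and $v = W(S \Rightarrow a)$. Both are at most 1, and they satisfy $3e = 1 + e^2$ and $3v = 1 + 2ev$. Hence $e = (3 - \sqrt5)/2$ and $v = 1/\sqrt5$. The series $t = S/a$ has norm $1 - e$, and $S/S = 3t$, so lemma 1 gives $t = v\,\epsilon + v\,a\,t\,t$. After renormalization, the set $\{P_G, \hat t, \epsilon\}$ is already closed:

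$$P_G = e\,\epsilon + (1 - e)\; a\,\hat t\,\epsilon, \qquad\qquad \hat t = \frac{5 + \sqrt5}{10}\,\epsilon + \frac{5 - \sqrt5}{10}\; a\,\hat t\,\hat t .$$

The empty productions and the left recursion of (1) have been absorbed into the coefficients.

## 7 Conclusions

The translation of a consistent PCFG into a shift-reduce PPDA needs only binarization, one bijection on trees, and a division by total weights. Empty productions never have to be removed, because the probability of the empty string is exactly what a reduce transition requires.

The automaton has at most $|V|^4$ symbols, where $V$ is the vocabulary after binarization and the addition of $S_0$ and $\#$. As in AMP's proof, its probabilities are defined through infinite sums of tree weights. We have not addressed how to compute them efficiently, or how concise an equivalent automaton can be.
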